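\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{On the fastest uniform convergence of 1D diffusions\\
to a heavy-tailed invariant density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider all non-degenerate diffusions on the half line, or on the line,
with a given invariant density and unit mean diffusion coefficient. One of them
converges in total variation uniformly in the initial data if and only if the
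square root of the tail of the target is integrable. The best mixing time is
found up to an absolute factor for every positive $C^1$ density. For a density
of order $|x|^{-m}$ the criterion reads $m>3$, and the least possible distance
to equilibrium at time $t$ is then of exact order $t^{1/(m-3)}e^{-t/\sigma^2}$,
where $\sigma^2$ is the variance of the target. This order is attained by
explicit diffusions.
\end{abstract}

\section{Introduction}

A diffusion intended for Markov Chain Monte Carlo should preserve a prescribed
measure $\mu(dx)=\pi(x)dx$ and forget its initial value quickly. The second
requirement is delicate for heavy-tailed densities, such as those with
\begin{equation}\label{poly}
c(1+|x|)^{-m}\le\pi(x)\le c^{-1}(1+|x|)^{-m},\qquad m>1.
\end{equation}
For $\pi\in C^2$ on the half line and $m>3$, Manita and Veretennikov
\cite[Theorem 1]{MV} proposed an accelerated diffusion with the bound
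\begin{equation}\label{unif}
\sup_x\|\mu^x_t-\mu\|_{TV}\le Ce^{-\lambda t},\qquad t\ge0,
\end{equation}
where $\mu_t^x$ is the law at time $t$ of the process started at $x$. Bounds of
this type, with some $C$ and $\lambda$, are also known for tempered and
time-changed processes \cite{FR,BV,MX}. We ask which pairs $(C,\lambda)$ are
possible.

A normalisation is needed, because multiplying the generator by a constant
produces any $\lambda$. As in the work on the optimal spectral gap
\cite{CTZ,Jaf}, we fix the stationary mean of the diffusion coefficient and
call it the cost. Under \eqref{poly} the answer is as follows. If $m\le3$, no
diffusion of finite cost satisfies \eqref{unif}. If $m>3$, the rates available
at cost one are exactly $\lambda<\sigma^{-2}$, and the best constant $C$ is of
order $(\sigma^{-2}-\lambda)^{-1/(m-3)}$. This is a special case of two
theorems, the first of which needs no tail assumption. Both cover
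non-symmetric densities on the whole line and do not use $\pi''$. The symmetric
case on the line and the removal of $\pi''$ were conjectured in \cite{MV}.

Section 2 reviews the known constructions. Section 3 contains the setting and
the two theorems, which are proved in Sections 4 and 5. The main difficulty is
a lower bound valid for all diffusions at once. It rests on showing that a
nearly optimal diffusion has a nearly linear first eigenfunction.

\section{Quick review: two known recipes}

\subsection{Recipe 1: acceleration in the tails}

The process of \cite{MV} (we refer to the arXiv version) is reflected at zero
and has the generator $f^2L_0$, where
\[
L_0h=\frac{(\pi h')'}{2\pi},\qquad f^2(x)=1+\int_0^x\frac{dy}{\pi(y)} .
\]
Its drift needs a correction. For a smooth compactly supported $h$ with
$h'(0)=0$,
\[
\int_0^\infty (f^2L_0h)\,\pi\,dx=-\frac12\int_0^\infty (f^2)'\pi h'\,dx
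=\frac{h(0)}2 ,
\]
so $\pi$ is not invariant. It solves the stationary Kolmogorov equation, but
with a non-zero flux at the origin, and the invariant density is proportional
to $\pi/f^2$. Adding $1/(2\pi(x))$ to the drift restores invariance, and then
\eqref{unif} does hold, by Lemma \ref{L3} below. Since $f^2\pi$ is of order
$1+x$, the corrected process has infinite cost.

For tempered Langevin diffusions the diffusion coefficient is a negative power
of $\pi$. Fort and Roberts \cite{FR} proved their uniform ergodicity for a range
of powers, under asymptotic assumptions on $\pi$ and its derivatives.
Mijatovi\'c and Xie \cite{MX} describe all regimes of this family in $\R^d$,
and Bertazzi and Vasdekis \cite{BV} give sufficient conditions for general
time changes. These results do not optimise $C$ and $\lambda$ over all
diffusions.

\subsection{Recipe 2: affine drift}

The diffusion of \cite{BSS} has an affine drift, and its diffusion coefficient
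is proportional to the Stein kernel of $\pi$. Cui, Tong and Zahm \cite{CTZ} and
Jafarizadeh \cite{Jaf} showed that it has the largest spectral gap at a given
cost, namely $\sigma^{-2}$ at cost one. These are the closest optimality
results known to us. A spectral gap does not imply \eqref{unif}, however. Under
\eqref{poly} on the line with $m>3$, the Stein kernel is of order $1+x^2$, and
Lemma \ref{L3} shows that this diffusion does not converge uniformly.

Related optimisation problems were solved by Fill and Kahn \cite{FK} for finite
birth-and-death chains started at an end point, and by Menon \cite{Men} for
mean first passage times at a fixed mean diffusivity.

\section{The setting \& main results}

Let $I=[0,\infty)$ or $I=\R$, and let $\pi\in C^1(I)$ be a strictly positive
probability density with distribution function $F$, median $x_*$ and variance
$\sigma^2\le\infty$. Put
\[
q=\min(F,1-F),\qquad \Lambda=\int_I\sqrt{q(x)}\,dx,\qquad \br x=1+|x-x_*|.
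\]
Since $|x-x_*|\sqrt{q(x)}\le\Lambda$, we have
$\sigma^2\le2\int|x-x_*|q\,dx\le2\Lambda^2$.

Consider the equation
\begin{equation}\label{sde}
dX_t=b(X_t)\,dt+\sqrt{2a(X_t)}\,dW_t+dR_t
\end{equation}
with continuous $a>0$ and $b$. Here $R$ is the non-sticky reflection at zero if
$I=[0,\infty)$, and $R=0$ if $I=\R$. We call $X$ \emph{admissible} if it does
not explode and $\mu$ is invariant. Such a diffusion is recurrent, and the
invariant measure of a recurrent diffusion is its speed measure \cite{IM}.
Hence $X$ is admissible if and only if
\begin{equation}\label{p}
a=p/\pi,\qquad b=p'/\pi
\end{equation}
for a positive $p\in C^1(I)$ such that $\int dx/p$ diverges at each infinite
end of $I$. In the natural scale the equation has no drift and a $C^1$
diffusion coefficient, so its solution is strong and pathwise unique.

The \emph{cost} of $X$ is
\[
\int_Ia\,d\mu=\int_Ip\,dx .
\]
The Langevin diffusion, $a\equiv1$, has cost one. In general, $X$ is a time
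change of a diffusion with $a\equiv 1$, and the cost is the long-run amount of
that diffusion's time used per unit of time of $X$. By the Cauchy--Schwarz
inequality, every positive integrable $p\in C^1(I)$ defines an admissible
diffusion. With $\|\nu\|_{TV}=\sup_A|\nu(A)|$, let
\[
d(t)=\sup_{x\in I}\|\mu_t^x-\mu\|_{TV},\qquad d_*(t)=\inf d(t),\qquad
T(\varepsilon)=\inf\{t:d_*(t)<\varepsilon\},
\]
where $d_*$ is the infimum over all admissible diffusions of cost one.

\begin{theorem}\label{T1}
Let $\pi\in C^1(I)$ be any strictly positive probability density.

{\rm(a)} Take $p=F(1-F)/(2\pi)$ on the line and $p=(1-F^2)/(6\pi)$ on the half
line. This diffusion is admissible, and $d(t)\le4e^{-t}$ for all $t$.

{\rm(b)} If $\Lambda=\infty$, every admissible diffusion of finite cost has
$d(t)\ge1/2$ for all $t$.

{\rm(c)} If $\Lambda<\infty$, then for $0<\varepsilon\le1/4$,
\[
\frac16\Big(\Lambda^2+\sigma^2\ln\frac1\varepsilon\Big)\le T(\varepsilon)\le
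160\Big(\Lambda^2+\sigma^2\ln\frac1\varepsilon\Big).
\]

{\rm(d)} If $\Lambda<\infty$, then for each $0<\lambda<\sigma^{-2}$ some
admissible diffusion of cost one satisfies \eqref{unif} with a finite $C$. None
does for $\lambda>\sigma^{-2}$.
\end{theorem}

The process in (a) is a Jacobi diffusion in the coordinate $F(x)$. It is
included to show that tail conditions matter only when the cost is counted.

The second theorem gives the exact order of $d_*$. Assume that for some
$\alpha>2$ and $C_0$,
\begin{equation}\label{H}
\br y^\alpha q(y)\le C_0\br x^\alpha q(x)
\quad\text{whenever $x$ lies between $x_*$ and $y$.}
\end{equation}
This implies $\Lambda<\infty$. For $t>2$, let $J_t$ be the smallest interval
containing the set $\{x:\br x^2q(x)\ge1/t\}$, and let $\rho(t)$ be its length.

\begin{theorem}\label{T2}
Under \eqref{H} there are positive $c,C,t_0$, depending only on $\pi$, with the
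following properties.

{\rm(a)} For each $\tau\ge t_0$, the admissible diffusion of cost one given by
\eqref{w} and \eqref{popt} below satisfies
\[
d(t)\le C\rho(\tau)\exp\big(-t/\sigma^2+Ct/\tau\big),\qquad t\ge0 .
\]

{\rm(b)} Every admissible diffusion of cost one satisfies
\[
d(t)\ge c\rho(t)\exp(-t/\sigma^2),\qquad t\ge t_0 .
\]
In particular, $d_*(t)\asymp\rho(t)e^{-t/\sigma^2}$ as $t\to\infty$.
\end{theorem}

Here $\asymp$ means that the ratio stays between two positive constants.

\begin{corollary}\label{C1}
Let $\pi\in C^1(I)$ satisfy \eqref{poly}. The bound \eqref{unif} can be achieved
at finite cost with some $\lambda>0$ if and only if $m>3$. In that case, as
$t\to\infty$ and $\varepsilon\to0$,
\[
d_*(t)\asymp t^{1/(m-3)}e^{-t/\sigma^2},\qquad
T(\varepsilon)=\sigma^2\ln\frac1\varepsilon+
\frac{\sigma^2}{m-3}\ln\ln\frac1\varepsilon+O(1).
\]
At cost one, \eqref{unif} can be achieved exactly for $\lambda<\sigma^{-2}$.
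The infimum $C(\lambda)$ of the possible constants satisfies
$C(\lambda)\asymp(\sigma^{-2}-\lambda)^{-1/(m-3)}$ as
$\lambda\uparrow\sigma^{-2}$.
\end{corollary}

\section{Proof of Theorem \ref{T1}}

Below, ``increasing'' means non-decreasing, and $\osc u=\sup u-\inf u$. The
symbols $(\cdot,\cdot)$, $\|\cdot\|$, $\Var$ and $\Cov$ refer to $L^2(\mu)$.

\step{Step 1. Standard facts.}
Let $P_t$ be the semigroup of an admissible diffusion. We use two classical
results.

(F1) $P_t$ is self-adjoint in $L^2(\mu)$. Its Dirichlet form is
$\cE(u,v)=\int pu'v'dx$, defined on all locally absolutely continuous
$u\in L^2(\mu)$ with $\cE(u,u)<\infty$. The same holds for a diffusion on a
compact interval whose speed measure has atoms at the ends, that is, with
sticky reflection; see \cite[Section 2.2.3 and Chapter 5]{CF}.

(F2) For $t>0$, the law $\mu_t^x$ has a positive density $k_t(x,z)$, continuous
in $(x,z)$ \cite[Section 4.11]{IM}. For $x<y$, the ratio $k_t(y,z)/k_t(x,z)$ is
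increasing in $z$ (Karlin and McGregor \cite{KM}).

All these semigroups preserve increasing functions, because two independent
copies cannot change order without meeting. Put
\[
D(t)=\sup_{x,y}\|\mu_t^x-\mu_t^y\|_{TV}.
\]
As for any Markov process, $d\le D\le\min(1,2d)$, $D(t+s)\le D(t)D(s)$, and
$\osc P_tg\le D(t)\osc g$.

For interior points $x<y$, let
\[
f_{x,y}=\frac{1_{[y,\infty)}}{1-F(y)}-\frac{1_{(-\infty,x]}}{F(x)} .
\]
This function is increasing and centred. If $v$ is bounded, continuous and
increasing, then $(f_{x,y},v)\le\osc v$, and $(f_{x,y},v)\to\osc v$ as $x$ and
$y$ tend to the two ends of $I$.

For a bounded increasing centred function $\varphi$, put
\[
j(x)=j_\varphi(x)=\int_x^\infty\varphi\,d\mu=F(x)(1-F(x))
\big[\mu(\varphi\mid(x,\infty))-\mu(\varphi\mid(-\infty,x])\big],
\]
where the bracket is a difference of conditional means. Thus
$0\le j\le q\osc\varphi$. If $\varphi$ is continuous and non-constant, then
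$j>0$ inside $I$. By Fubini's theorem,
\begin{equation}\label{cov}
(u,\varphi)=\int_Iju'dx
\end{equation}
for locally absolutely continuous increasing $u\in L^2(\mu)$, and for
differences of such functions. We also use the identity
\begin{equation}\label{cov2}
\Cov(u,v)=\iint_{x<y}(u(y)-u(x))(v(y)-v(x))\,\mu(dx)\mu(dy).
\end{equation}

\step{Step 2. Reduction to half lines.}
Let $H_t(z)=\osc P_t1_{(z,\infty)}$.

\begin{lemma}\label{L1}
For $t>0$ and interior $z$, we have $q(z)D(t)\le H_t(z)\le D(t)$.
\end{lemma}

\begin{proof}
By (F2), the distance between $\mu_t^x$ and $\mu^y_t$ is attained on a half
line. Hence $D(t)=\sup_zH_t(z)$. By symmetry of $P_t$,
\[
H_t(z)=\lim\,(f_{x,y},P_t1_{(z,\infty)})=\lim\int_z^\infty P_tf_{x,y}\,d\mu
\]
as $x,y$ tend to the ends of $I$. Since $P_tf_{x,y}$ is increasing, the last
integral is a concave function of $F(z)$. So $H_t=\eta\circ F$ with $\eta$
concave and non-negative on $(0,1)$. Any such function satisfies
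$\eta(u)\ge\min(u,1-u)\sup\eta$.
\end{proof}

\step{Step 3. An upper bound from a test function.}
The hypothesis of the next lemma is the one in the variational formula of Chen
and Wang for the spectral gap \cite{CW}. Lemma \ref{L1} turns it into a uniform
bound with an explicit constant.

\begin{lemma}\label{L2}
Let $\varphi$ be bounded, continuous, increasing, centred, non-constant, and
locally Lipschitz inside $I$. If $p\varphi'\ge\lambda j_\varphi$ a.e.\ with
$\lambda>0$, then
\[
D(t)\le\frac{\osc\varphi}{\int q\,d\varphi}\,e^{-\lambda t},\qquad t\ge0.
\]
\end{lemma}

\begin{proof}
Let $u_s=P_sf_{x,y}$, an increasing function, and let $Y(s)=(u_s,\varphi)$. Take
compact intervals $I_n$ increasing to the interior of $I$. Let $\varphi_n$ be
the continuous function equal to $\varphi$ on $I_n$ and constant on each side
of it. By (F1), for $0<s<t$,
\[
(u_t-u_s,\varphi_n)=-\int_s^t\!\int_{I_n}p\varphi'u_\theta'\,dz\,d\theta
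\le-\lambda\int_s^t\!\int_{I_n}ju_\theta'\,dz\,d\theta .
\]
Monotone convergence and \eqref{cov} give
$Y(t)-Y(s)\le-\lambda\int_s^tY(\theta)d\theta$. The function $Y$ is continuous
on $[0,\infty)$ and differentiable on $(0,\infty)$. Therefore
$(f_{x,y},P_t\varphi)=Y(t)\le e^{-\lambda t}\osc\varphi$. Sending $x,y$ to the
ends of $I$, we get $\osc P_t\varphi\le e^{-\lambda t}\osc\varphi$.

Finally, $\varphi=\inf\varphi+\int1_{(z,\infty)}\,d\varphi(z)$. By Lemma
\ref{L1},
\[
\osc P_t\varphi=\int H_t\,d\varphi\ge D(t)\int q\,d\varphi .\qedhere
\]
\end{proof}

To prove (a), take $\varphi=F-1/2$ on the line and $\varphi=F^2-1/3$ on the
half line. In both cases $p\varphi'=j$, $\osc\varphi=1$ and
$\int q\,d\varphi=1/4$. The substitution $u=F(x)$ shows that $\int dx/p$
diverges at the infinite ends.

\step{Step 4. The area under $D$.}
The next lemma is a quantitative form of the known criterion for uniform
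ergodicity in dimension one \cite{Mao}. For its birth-and-death counterparts
see \cite{DLP,CS}.

\begin{lemma}\label{L3}
Every admissible diffusion satisfies
\[
\frac12\int_I\frac qp\,dx\le\int_0^\infty D(t)\,dt\le\int_I\frac qp\,dx .
\]
If these integrals are finite, \eqref{unif} holds with some $C,\lambda>0$.
Otherwise $D\equiv1$.
\end{lemma}

\begin{proof}
Let $g=1_{(x_*,\infty)}-1/2$, so that $j_g=q/2$. The function
$v_s=\int_0^sP_tg\,dt$ is increasing, and $\cE(v_s,u)=(g-P_sg,u)$ for all $u$
in the domain of $\cE$. By \eqref{cov}, $pv_s'=q/2-j_{P_sg}$ a.e. Hence
\[
\int_0^sH_t(x_*)\,dt=\osc v_s=\int_I\frac{q/2-j_{P_sg}}{p}\,dx .
\]
The last integrand lies between $0$ and $q/(2p)$. Only constants have zero
energy, so $P_sg\to0$ in $L^2(\mu)$ and $j_{P_sg}\to0$ pointwise. By Fatou's
lemma, $\int_0^\infty H_t(x_*)dt=\frac12\int q/p$. Lemma \ref{L1} gives
$D/2\le H_t(x_*)\le D$, which proves the inequalities. The remaining claims
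follow from the submultiplicativity of $D$.
\end{proof}

By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
\Lambda^2\le\int_Ip\,dx\int_I\frac qp\,dx .
\end{equation}
Together with Lemma \ref{L3}, this proves (b).

\step{Step 5. Collapsing the tails.}
Let $J=[l,r]$ be a compact interval inside $I$, and let $\xi(x)$ be the point
of $J$ nearest to $x$. We identify a function $u$ on $J$ with $u\circ\xi$. Such
functions form a closed subspace $\cH$ of $L^2(\mu)$.

The form $\cE$ on $H^1(J)\subset\cH$ corresponds to the diffusion on $J$ with
speed measure $\mu\circ\xi^{-1}$, which has atoms at $l$ and $r$. Denote its
semigroup and generator by $P_t^J$ and $L^J$. The next lemma is a variant of
the comparison inequalities of Fill and Kahn \cite{FK}.

\begin{lemma}\label{L4}
If $f,g\in\cH$ are increasing, then $(f,P_tg)\ge(f,P_t^Jg)$.
\end{lemma}

\begin{proof}
Put $u_s=P_sf$ and $v_s=P^J_{t-s}g$. For $0<s<t$ we have $v_s'=0$ outside $J$,
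so $\cE(u_s,v_s)=\cE(u_s\circ\xi,v_s)=-(u_s\circ\xi,L^Jv_s)$. Thus
\[
\frac d{ds}(u_s,v_s)=-\cE(u_s,v_s)-(u_s,L^Jv_s)=-(u_s-u_s\circ\xi,L^Jv_s).
\]
On $(r,\infty)$ we have $u_s-u_s\circ\xi\ge0$. Since $r$ is an atom, $L^Jv_s$
equals there the derivative at $\theta=t-s$ of
$P_\theta^Jg(r)=\max P_\theta^Jg$. This maximum does not increase with
$\theta$, so $L^Jv_s\le0$ on $(r,\infty)$. To the left of $l$ both signs are
reversed. Hence $(u_s,v_s)$ increases on $[0,t]$, and
$(P_tf,g)\ge(f,P^J_tg)$.
\end{proof}

Consequently, for every increasing $g\in\cH$ with $\osc g\le1$,
\begin{equation}\label{low}
D(t)\ge\osc P_tg\ge(f_{l,r},P_tg)\ge(f_{l,r},P_t^Jg).
\end{equation}

The embedding of $H^1(J)$ in $C(J)$ is compact. So $-L^J$ has a discrete
spectrum $0<\lambda_1\le\lambda_2\le\dots$, where
$\lambda_1=\min\cE(u,u)/\Var u$. Replacing $u'$ by $|u'|$ preserves the energy
and, by \eqref{cov2}, does not decrease the variance. Hence $\lambda_1$ has an
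increasing centred eigenfunction $\varphi$. By \eqref{cov},
\begin{equation}\label{eig}
p\varphi'=\lambda_1j_\varphi\quad\text{on }J .
\end{equation}
In particular, $\varphi'$ is continuous and positive on $J$. Taking
$g=\varphi/\osc\varphi$ in \eqref{low} gives
\begin{equation}\label{low1}
D(t)\ge e^{-\lambda_1t}.
\end{equation}
At cost one, $\lambda_1\le\cE(\xi,\xi)/\Var\xi\le1/\Var\xi$. Letting $J$
increase to the interior of $I$, we obtain
\begin{equation}\label{low2}
D(t)\ge e^{-t/\sigma^2}.
\end{equation}
This proves the negative claim in (d).

Now suppose that $d(t)\le\varepsilon\le1/4$ for a diffusion of cost one. Then
$D(t)\le1/2$, so $\int_0^\infty D\le2t$. Lemma \ref{L3} and \eqref{CS} give
$\Lambda^2\le4t$. Also $D(t)\le2\varepsilon\le\sqrt\varepsilon$, so
\eqref{low2} gives $\sigma^2\ln(1/\varepsilon)\le2t$. The lower bound in (c)
follows.

\step{Step 6. Two constructions.}
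Let $\Lambda<\infty$. We use an elementary fact: if $p_0\ge0$ is locally
bounded and a.e.\ continuous on $I$, and $\int p_0<1$, then $p_0$ has a positive
$C^1$ majorant with integral one. It follows from Riemann integrability on
compact sets and a partition of unity.

\emph{Proof of {\rm(d)}.} For $\eta>0$, let $\varphi$ be centred with
$\varphi'=\sqrt q/(\sqrt q+\eta)$. Then
$\eta\osc\varphi\le\int\min(\eta,\sqrt q)\,dx$, which tends to zero with $\eta$.
Moreover,
\[
j/\varphi'\le p_0:=j+\eta\sqrt q\,\osc\varphi .
\]
Since $\varphi'\le1$, formulas \eqref{cov} and \eqref{cov2} give
$\int j=\Cov(x,\varphi)\le\sigma^2$. So for $\lambda<\sigma^{-2}$ and small
$\eta$ we have $\int\lambda p_0<1$. Take a majorant $p\ge\lambda p_0$ with
integral one and apply Lemma~\ref{L2}.

\emph{Upper bound in {\rm(c)}.} On each side of $x_*$, cut $I$ into the
intervals $B$ on which $2^{-i-1}\le q\le2^{-i}$, $i\ge1$. Call $i$ the level of
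$B$, and put $s_B=2^{-i/2}|B|$. The mass beyond $B$ is $2^{-i-1}$, and
$(x-x_*)^2$ is at least the sum of $|B|^2$ over the intervals between $x_*$ and
$x$. Hence
\[
\sum_Bs_B\le\sqrt2\,\Lambda,\qquad
\sum_Bs_B^2\le2\int(x-x_*)^2d\mu\le4\sigma^2 ,
\]
because the mean and the median differ by at most $\sigma$.

Let $k_B=1/2$ on level one, and $k_B=\frac12\min(1,s_B\Lambda/\sigma^2)$ on the
other levels. Define a continuous function $G$ by $G(x_*)=1$, with $\ln G$
affine on each $B$ and growing by $k_B$ across $B$ in the direction away from
$x_*$. Then $\ln G\le1/2+\Lambda^2/\sigma^2$. Put $\varphi=c_+(G-1)$ to the
right of $x_*$ and $\varphi=-c_-(G-1)$ to the left, with $c_\pm>0$ chosen so
that $\varphi$ is centred. The two intervals of level one give
$\int q\,d\varphi\ge\frac14(c_++c_-)(\sqrt e-1)$. Therefore
\[
\osc\varphi\Big/\int q\,d\varphi\le11\,e^{\Lambda^2/\sigma^2}.
\]

Let $x$ lie in an interval $B$ of level $i$. For $n\ge1$, the interval of level
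$i+n-1$ on the same side has mass $2^{-i-n}$, and $G\le e^{n/2}G(x)$ on it. So
\[
j(x)\le c_\pm G(x)2^{-i}\sum_{n\ge1}(\sqrt e/2)^n\le5c_\pm G(x)2^{-i},\qquad
\varphi'(x)=c_\pm G(x)k_B/|B| .
\]
Thus $j/\varphi'\le p_0$, where $p_0=5\cdot2^{-i}|B|/k_B$ on $B$. We have
$p_0\le10(2^{-i}|B|+2^{-i/2}\sigma^2/\Lambda)$ on $B$. Hence $p_0$ is locally
bounded on $I$, and
\[
\int p_0\,dx\le10\sum_B\big(s_B^2+s_B\sigma^2/\Lambda\big)<55\sigma^2 .
\]
Lemma \ref{L2} now gives a diffusion of cost one with
\[
d(t)\le11\exp\Big(\frac{\Lambda^2}{\sigma^2}-\frac t{55\sigma^2}\Big).
\]
So $T(\varepsilon)\le55(\Lambda^2+\sigma^2\ln(11/\varepsilon))$. Since
$\ln11\le1.8\ln(1/\varepsilon)$, this proves (c) and completes the proof of
Theorem \ref{T1}. \hfill$\square$

\section{Proof of Theorem \ref{T2}}

In this section $c$, $C$ and the threshold for ``large $t$'' depend only on
$\pi$, and never on the diffusion. The constants may change from line to line.
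It suffices to prove both bounds for $D$.

\step{Step 1. Tail estimates.}
Let $x_1<x_*<x_2$ be the lower and upper quartiles. By \eqref{H},
$q(y)\le C\br y^{-\alpha}$. Hence $J_t=[l,r]$ is a compact interval inside $I$,
and
\begin{equation}\label{ends}
\br l^2q(l)=\br r^2q(r)=1/t,\qquad \br l+\br r=\rho(t)+2\le Ct^{1/(\alpha-2)} .
\end{equation}
For large $t$ we have $[x_1,x_2]\subset J_t$ and $\rho(t)\ge1$.

For fixed $0<s<\alpha$ and $x\ge x_*$, condition \eqref{H} gives
\begin{equation}\label{tail}
\int_x^\infty\br y^{s-1}q(y)\,dy\le C\br x^sq(x),\qquad
\int_x^\infty\br y^2\mu(dy)\le C\br x^2(1-F(x)).
\end{equation}
The second bound follows from the first by integration by parts, and it is
trivially true for $x<x_*$ as well. Finally, \eqref{H} and \eqref{ends} give
\begin{equation}\label{inner}
\frac1{\br z^2q(z)}\le C_0\,t\Big(\frac{\br z}{\br r}\Big)^{\alpha-2},\qquad
x_*\le z\le r .
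\end{equation}
The mirror images of these bounds hold on the left.

\step{Step 2. The optimal diffusion.}
Let $J_\tau=[l,r]$ and $\gamma=\alpha/2$, so that $1<\gamma<\alpha-1$. Define
\begin{equation}\label{w}
w(x)=1+\Big(\frac{(x-r)_+}{\br r}\Big)^\gamma+
\Big(\frac{(l-x)_+}{\br l}\Big)^\gamma,\qquad
\varphi'=\frac1w,\qquad\int\varphi\,d\mu=0,
\end{equation}
and
\begin{equation}\label{popt}
p=\lambda\Big(wj_\varphi+\frac\pi\tau\Big),\qquad
\frac1\lambda=\int_Iwj_\varphi\,dx+\frac1\tau .
\end{equation}
The function $\varphi$ is centred and $1$-Lipschitz, so
$|\varphi(x)|\le C\br x$. Since $\gamma>1$, it follows that
$\sup\varphi\le C\br r$ and $\inf\varphi\ge-C\br l$. Thus
$\osc\varphi\le C\rho(\tau)$, while $\int q\,d\varphi\ge(x_2-x_1)/4$.

As before, $\int j\le\sigma^2$. For $x>r$ we have $j(x)\le C\br rq(x)$. By
\eqref{tail} with $s=\gamma+1$,
\[
\int_r^\infty(w-1)j\,dx\le C\br r^{1-\gamma}\int_r^\infty\br x^\gamma q\,dx
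\le C\br r^2q(r)=\frac C\tau .
\]
The same holds on the left. So $1/\lambda\le\sigma^2+C/\tau$, and
$\lambda\ge\sigma^{-2}-C/\tau$. The function $p$ is positive and $C^1$, has
integral one, and satisfies $p\varphi'\ge\lambda j$. Lemma \ref{L2} proves (a).

\step{Step 3. The deficit of a diffusion.}
We turn to (b). Fix any admissible diffusion of cost one and a large $t$. Apply
Step 5 of Section 4 to $J=J_t=[l,r]$. From now on $\lambda=\lambda_1$,
$\varphi$ is the increasing centred eigenfunction, and $j=j_\varphi$. We
normalise $\varphi$ by
\[
\varphi(x_2)-\varphi(x_1)=x_2-x_1 ,
\]
and we put
\[
\delta=1/\lambda-\Var\xi\ge0,\qquad K=t\delta .
\]

Let $\psi\in H^1(J)$ have the derivative $1/\varphi'$. By \eqref{eig} and
\eqref{cov},
\[
1\ge\int_Jp\,dx=\lambda\int_Jj\psi'dx=\lambda\Cov(\varphi,\psi).
\]
Hence $\Cov(\varphi,\psi)-\Var\xi\le\delta$. For $x\le y$ in $J$, set
\begin{align}
\Delta(x,y)&=(\varphi(y)-\varphi(x))(\psi(y)-\psi(x))-(y-x)^2\notag\\
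&=\frac12\int_x^y\!\!\int_x^y\Big(\frac{\varphi'(u)}{\varphi'(v)}+
\frac{\varphi'(v)}{\varphi'(u)}-2\Big)du\,dv .\label{Delta}
\end{align}
The integrand is non-negative, so $\Delta\ge0$ and $\Delta$ grows with the
interval $[x,y]$. By \eqref{cov2},
\[
\Cov(\varphi,\psi)-\Var\xi=\iint_{x<y}\Delta(\xi(x),\xi(y))\,\mu(dx)\mu(dy).
\]
Consequently,
\begin{equation}\label{def}
F(x)(1-F(y))\Delta(x,y)\le\delta,\qquad l\le x\le y\le r .
\end{equation}

Next we dispose of large deficits. By \eqref{tail} and \eqref{ends},
\[
0\le\sigma^2-\Var\xi=\Cov(x-\xi,x+\xi)\le C\int_{I\setminus J}\br x^2d\mu\le C/t .
\]
So $\sigma^2+\delta-C/t\le1/\lambda\le\sigma^2+\delta$. If $\delta\ge1$, then
$\lambda\le\sigma^{-2}-c$, and (b) follows from \eqref{low1} because $\rho$
grows at most polynomially.

Let $\delta<1$. Then $c\le\lambda\le C$, and
$\sigma^{-2}-\lambda\ge\lambda\sigma^{-2}(\delta-C/t)$. Therefore
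\begin{equation}\label{gain}
e^{-\lambda t}\ge c\,e^{c_1K}e^{-t/\sigma^2},
\end{equation}
where $c_1>0$ depends only on $\pi$. If $c_1K\ge\ln\rho(t)$, then (b) again
follows from \eqref{low1}. So we may assume that
\[
K\le C\ln t .
\]
The letter $M$ will denote quantities of the form $Ce^{C\sqrt K}$, which may
change from line to line. Each of them is at most $t^{1/4}$ for large $t$.

\step{Step 4. The eigenfunction is nearly linear.}
For $y\in[x_2,r]$, let
\[
A(y)=\frac{\varphi(y)-\varphi(x_1)}{y-x_1}.
\]
Then $A(x_2)=1$, and $\psi(y)-\psi(x_1)\ge(y-x_1)/A(y)$ by the Cauchy--Schwarz
inequality. Take $x_2\le y\le z\le r$ with $z-x_1\le2(y-x_1)$. Restrict the
integral \eqref{Delta} for $\Delta(x_1,z)$ to $[x_1,y]\times[x_1,z]$. Using
$e^\theta+e^{-\theta}-2\ge\theta^2$, we find
\[
2\Delta(x_1,z)\ge(y-x_1)(z-x_1)\Big(\frac{A(y)}{A(z)}+\frac{A(z)}{A(y)}-2\Big)
\ge\frac{(z-x_1)^2}2\ln^2\frac{A(z)}{A(y)} .
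\]
By \eqref{def}, $\Delta(x_1,z)\le4\delta/q(z)$. Also $z-x_1\asymp\br z$ on
$[x_2,\infty)$. So \eqref{inner} yields
\[
|\ln A(z)-\ln A(y)|\le C\sqrt K\,\big(\br z/\br r\big)^{(\alpha-2)/2}.
\]
Apply this along the sequence $z_0=z$, $z_{n+1}=\max(x_2,(x_1+z_n)/2)$, until
it reaches $x_2$. While $z_n>x_2$ we have $\br{z_n}\le C2^{-n}\br r$. As
$\alpha>2$, the resulting series is geometric, and $|\ln A(z)|\le C\sqrt K$.

The same argument works on the left, with the roles of $x_1$ and $x_2$
exchanged. Thus
\begin{align*}
\br x/M&\le\varphi(x)-\varphi(x_1)\le M\br x,\qquad x_2\le x\le r,\\
\br x/M&\le\varphi(x_2)-\varphi(x)\le M\br x,\qquad l\le x\le x_1 .
\end{align*}
In particular, $|\varphi(x)-\varphi(x_*)|\le M\br x$ on $I$. Integrating against
$\mu$ gives $|\varphi(x_*)|\le M$. We conclude that
\begin{equation}\label{shape}
\begin{gathered}
|\varphi(x)|\le M\br x\ \text{ on }I,\qquad
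\br x\le M(1+|\varphi(x)|)\ \text{ on }J,\\
\|\varphi\|^2\le M,\qquad\osc\varphi\ge\rho(t)/M .
\end{gathered}
\end{equation}
The normalisation of $\varphi$ also gives
\begin{equation}\label{h}
h:=\int\varphi_+d\mu=\frac12\int|\varphi|\,d\mu\ge\frac{x_2-x_1}8 .
\end{equation}

\step{Step 5. The second eigenvalue.}
We claim that
\begin{equation}\label{gap}
\lambda_2\ge\lambda\Big(1+\frac1{M\ln t}\Big).
\end{equation}
Since $\varphi(l)\le-h$ and $\varphi(r)\ge h$, there are points $y_-<y_+$ in
$J$ with $\varphi(y_\pm)=\pm h/5$. The span of the eigenfunctions for
$0,\lambda_1,\lambda_2$ contains a function $u\ne0$ with $u(y_\pm)=0$. It
satisfies $\cE(u,u)\le\lambda_2\|u\|^2$. We bound its energy from below on each
of the three pieces cut out by $y_\pm$.

\emph{The middle piece.} At the zero of $\varphi$ we have $j=h$. On $[y_-,y_+]$
we have $|j'|\le h\pi/5$, so $j\ge4h/5$ there. By \eqref{eig},
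\[
\int_{y_-}^{y_+}\frac{dx}p=\int_{y_-}^{y_+}\frac{\varphi'}{\lambda j}\,dx
\le\frac1{2\lambda}.
\]
The Cauchy--Schwarz inequality gives
\[
\int_{y_-}^{y_+}pu'^2dx\ge2\lambda\max_{[y_-,y_+]}u^2
\ge2\lambda\int_{y_-}^{y_+}u^2d\mu .
\]

\emph{The outer pieces.} We use the classical ground state substitution and a
Hardy type estimate. On $[y_+,\infty)$ write $u=\varphi v$, so that $v(y_+)=0$
and $v$ is constant beyond $r$. By \eqref{eig},
\[
pu'^2=p\varphi^2v'^2+\lambda j\,(\varphi v^2)'\quad\text{on }[y_+,r].
\]
Integrating, and using Fubini's theorem in the last term, we obtain
\begin{equation}\label{ground}
\int_{y_+}^rpu'^2dx=N+\lambda\int_{y_+}^\infty u^2d\mu,\qquad
N:=\int_{y_+}^rp\varphi^2v'^2dx .
\end{equation}
For $x\in[y_+,r]$ we have $\varphi(x)\ge h/5\ge c$, so $\br x\le M\varphi(x)$
by \eqref{shape}. Then \eqref{shape} and \eqref{tail} give
\[
\int_x^\infty\varphi^2d\mu\le M\br x^2(1-F(x))
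\le M\varphi(x)^2(1-F(x))\le M\varphi(x)j(x).
\]
By the Cauchy--Schwarz inequality,
$v(y)^2\le N\int_{y_+}^{\min(y,r)}dx/(p\varphi^2)$. Therefore
\[
\int_{y_+}^\infty u^2d\mu
\le N\int_{y_+}^r\frac{\int_x^\infty\varphi^2d\mu}{p(x)\varphi(x)^2}\,dx
\le\frac{NM}\lambda\int_{y_+}^r\frac{\varphi'}\varphi\,dx
\le\frac{NM\ln t}\lambda .
\]
The last inequality uses $\varphi(r)/\varphi(y_+)\le M\br r$ and \eqref{ends}.
Substituting in \eqref{ground}, we get
\[
\int_{y_+}^rpu'^2dx\ge\lambda\Big(1+\frac1{M\ln t}\Big)\int_{y_+}^\infty u^2d\mu .
\]
The left piece is treated symmetrically. Adding the three bounds proves
\eqref{gap}.

\step{Step 6. The lower bound.}
In \eqref{low} take $g=1_{\{\varphi>0\}}$, and write $f=f_{l,r}$. Then
\[
(f,1)=0,\qquad(f,\varphi)=\osc\varphi,\qquad(g,\varphi)=h,\qquad\|g\|\le1 .
\]
By \eqref{ends}, $\|f\|^2=t(\br l^2+\br r^2)\le t^C$. By \eqref{gap},
$(\lambda_2-\lambda)t\ge\sqrt t$ for large $t$, since $\lambda\ge c$ and
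$M\le t^{1/4}$. The spectral expansion of $P_t^J$, together with \eqref{shape}
and \eqref{h}, gives
\[
D(t)\ge e^{-\lambda t}\,\frac{h\osc\varphi}{\|\varphi\|^2}-e^{-\lambda_2t}\|f\|
\ge e^{-\lambda t}\Big(\frac{\rho(t)}M-t^Ce^{-\sqrt t}\Big)
\ge e^{-\lambda t}\,\frac{\rho(t)}{2M}
\]
for large $t$. By \eqref{gain},
\[
D(t)\ge c\,\rho(t)\,e^{-t/\sigma^2}\exp\big(c_1K-C\sqrt K\big).
\]
The last factor is bounded away from zero over all $K\ge0$. This proves (b) and
Theorem~\ref{T2}. \hfill$\square$

\step{Step 7. Proof of Corollary \ref{C1}.}
Under \eqref{poly}, $q(x)\asymp\br x^{1-m}$ on each unbounded side of $x_*$. So
$\Lambda<\infty$ exactly when $m>3$, and Theorem \ref{T1} gives the first claim.

Let $m>3$. Then \eqref{H} holds with $\alpha=m-1$. On a bounded side it is
automatic, because $q$ is monotone there. Moreover,
$\rho(t)\asymp t^{1/(m-3)}$. Theorem \ref{T2} gives the order of $d_*$, and the
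expansion of $T(\varepsilon)$ follows by inversion. Since $\rho(t)\to\infty$,
part (b) rules out $\lambda\ge\sigma^{-2}$. For small
$\eta=\sigma^{-2}-\lambda>0$, part (a) with $\tau=C/\eta$ and part (b) with
$t=1/\eta$ give
\[
c\rho(1/\eta)\le C(\lambda)\le C\rho(C/\eta),
\]
which is the last claim. \hfill$\square$

\begin{remark}
Condition \eqref{H} also allows light tails. For the exponential density on the
half line, $d_*(t)\asymp(\ln t)\,e^{-t/\sigma^2}$. For a Gaussian density,
$d_*(t)\asymp\sqrt{\ln t}\,e^{-t/\sigma^2}$.
\end{remark}

\begin{remark}
The condition $\Lambda<\infty$ is strictly stronger than finiteness of the
variance. Let $\pi(x)\asymp|x|^{-3}(\ln|x|)^{-\beta}$ at both ends of the line.
Then $\sigma^2<\infty$ if and only if $\beta>1$, while $\Lambda<\infty$ if and
only if $\beta>2$. For $1<\beta\le2$, Recipe 2 provides a spectral gap at finite
cost, but no admissible diffusion of finite cost converges uniformly.
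\end{remark}

\begin{remark}
The proofs use the order of the line and time homogeneity. No claim is made
here about higher dimensions or time-dependent coefficients.
\end{remark}

\end{document}
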